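# A Simple Regret Analysis of Online Influence Maximization with Node-Level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization, a learner repeatedly seeds an independent cascade whose edge probabilities are unknown. Agarwal, Deolankar and Ghuge (2026) showed that node-level feedback, together with an $\alpha$-approximate offline oracle for set-level activation probabilities, suffices for $\alpha$-regret $\widetilde O(\gamma^{-1}n\sqrt T\sum_v d_v^{3/2})$. Here $n$ is the number of nodes, $d_v$ is the in-degree of $v$, and $\gamma$ lower-bounds the probability that a node resists all its in-neighbors. We give a short, self-contained proof of this theorem. It rests on a coupling and a second-moment computation, and uses no confidence sets or concentration inequalities. The proof also improves $1/\gamma$ to a power of $\log(1/\gamma)$. Our learner differs from theirs in how it forms the oracle's input. With one added tail estimate, we recover the bound for their algorithm as well.

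## 1. Introduction

Suppose that a few members of a social network adopt a product, and that each new adopter gets one chance to persuade each contact. Influence maximization asks for the $k$ initial adopters who generate the most adoptions in expectation. When the persuasion probabilities are known, the greedy algorithm gives a $(1-1/e-\varepsilon)$-approximation (Kempe et al., 2003).

When they are unknown, they must be learned over $T$ campaigns. If the learner sees the outcome of every attempt, each edge can be estimated separately, and $\widetilde O(\sqrt T)$ regret is achievable (Wang & Chen, 2017; Wen et al., 2017). Under *node-level feedback*, the learner sees only who adopted and when, so simultaneous attempts cannot be told apart. Zhang et al. (2022) obtained $\widetilde O(\sqrt T)$ regret in this model with a *pair oracle*, which optimizes over seeds and parameters together. Agarwal, Deolankar and Ghuge (2026), henceforth ADG, showed that an oracle optimizing over seeds alone is enough, provided it accepts an activation probability for each *set* of in-neighbors.

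Theirs is the only proof of this result that we know. It combines self-normalized martingale concentration with a hybrid argument over the tree of all possible cascades. This leads us to ask:

> *Does the regret bound have a direct proof that needs neither of these tools?*

We show that it does, and that the direct proof gives a better bound.

### 1.1. Problem Setup

**Influence Maximization.** Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges. Node $v$ has in-neighborhood $N(v)$ and in-degree $d_v$. Nodes with $d_v=0$ are omitted from all per-node definitions and sums.

We describe a diffusion by *rates* $\mathbf z=(z_{S,v})$, one nonnegative number for each node $v$ and nonempty $S\subseteq N(v)$. A *$\mathbf z$-cascade* starts from a seed set $S_0$, and $S_\tau$ denotes the nodes that first become active at step $\tau$. If $v\notin S_0\cup\dots\cup S_\tau$ and $S=S_\tau\cap N(v)$ is nonempty, then $v$ is *exposed* to $S$. This exposure independently *fails* with probability $e^{-z_{S,v}}$, and otherwise $v$ joins $S_{\tau+1}$. The cascade stops when no new node becomes active. The *spread* $f(S_0,\mathbf z)$ is the expected final number of active nodes. This is the set-level model of ADG, with $P_{S,v}=1-e^{-z_{S,v}}$.

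Each node is newly active at most once. Hence, in any cascade,

$$\text{the sets to which $v$ is exposed are disjoint, so their number and their total size are at most } d_v. \tag{1}$$

The independent cascade (IC) model with edge probabilities $p_{uv}\in(0,1)$ is the special case

$$z^*_{S,v}=\mathbf 1_S^\top\theta_v^*,\qquad \theta_v^*=\big(-\log(1-p_{uv})\big)_{u\in N(v)},$$

where $\mathbf 1_S\in\{0,1\}^{d_v}$ is the indicator vector of $S$. Let $S_0^{\rm opt}$ maximize $f(\cdot,\mathbf z^*)$ over sets of size at most $k$.

**The Online Setting.** There are $T\ge\max\{n,m\}$ rounds. In round $t$, the learner picks a set $S_{t,0}$ of at most $k$ seeds and observes the sets $S_{t,1},S_{t,2},\dots$ of a fresh $\mathbf z^*$-cascade. Its $\alpha$-regret, for $\alpha\in(0,1]$, is

$$R(T)=\sum_{t=1}^T\mathbb E\big[\alpha f(S_0^{\rm opt},\mathbf z^*)-f(S_{t,0},\mathbf z^*)\big].$$

We use the same oracle as ADG.

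**Definition 1.1** ($\alpha$-Approximate Offline Oracle). Given $G$, $k$ and rates $\mathbf z$, which it may evaluate on demand, the oracle returns a set $S_0$ with $|S_0|\le k$ and $f(S_0,\mathbf z)\ge\alpha\max_{|S_0'|\le k}f(S_0',\mathbf z)$.

For a randomized oracle, our proofs need this guarantee only in expectation.

### 1.2. Main Result and Techniques

As in ADG, the learner knows a parameter $\gamma\in(0,1)$ with the following property.

**Assumption 1.2.** Every node $v$ satisfies $\prod_{u\in N(v)}(1-p_{uv})\ge\gamma$.

Throughout, we write
$$B=\log(1/\gamma),\qquad \kappa=2+B+\log T.$$

**Theorem 1.3.** *Under Assumption 1.2, there is a learner that uses node-level feedback, calls an $\alpha$-approximate offline oracle once per round, and has*
$$R(T)\le 2\kappa^{5/2}\,n\sqrt T\sum_{v}d_v^{3/2}.$$

Since $(1+B)^{5/2}=O(1/\gamma)$, this implies the bound $\widetilde O(\gamma^{-1}n\sqrt T\sum_vd_v^{3/2})$ of ADG's Theorem 1.3. Their Theorem 2.1 asserts that bound for their particular algorithm, NODE-GLB, and we prove it in Section 4.

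*Remark 1.4 (On the oracle).* The oracle is a hypothesis, both here and in those two theorems. ADG separately state that greedy implements it for arbitrary set-level probabilities (their Theorem C.2). We do not use or claim this, and in that generality it is false. Take $k=2$, and let nodes $a,b$ both point to $\ell$ leaves, with rate $\log2$ for $\{a,b\}$ and rate $0$ for singletons. Add two isolated edges of rate $\log 2$. Greedy obtains spread $3$, whereas $\{a,b\}$ obtains $2+\ell/2$.

**Our Techniques.** ADG construct rates that exceed the true ones with high probability. This requires a confidence ellipsoid, a martingale tail bound and a good event. We instead start from *ideal* rates that exceed the true ones *always*. The learner cannot compute them, but at each node it can compute them up to a common additive shift. The regret is at most linear in this shift, so we only need its mean, which a variance computation bounds.

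To pass from rates to spreads, we view a cascade with larger rates as the original cascade plus some extra coins. A union bound over these coins replaces the hybrid argument. The same coupling proves the monotonicity that optimism requires.

The ingredients have precedents. Our rates are a normalization of the reward-biased likelihood index, which Hung et al. (2021) developed for linear and generalized linear bandits from an idea of Kumar & Becker (1982). Hung et al. also complete a square, but their analysis uses confidence bounds and is polynomial in the inverse slope of the link, here $1/\gamma$. We avoid this factor by using the Hessian at the true parameter, as in self-concordant analyses of logistic models (Bach, 2010; Faury et al., 2020). The recursion in Lemma 3.3 is of the kind used by Lai & Wei (1982) and Dani et al. (2008). The coupling combines the live edges of Kempe et al. (2003) with sprinkling from percolation theory. Our contribution is the normalization and the short proof that it makes possible.

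## 2. Our Algorithm

We call the algorithm NODE-RB, for "reward-biased". Theorem 1.3 follows from its guarantee.

**Theorem 2.1.** *Under Assumption 1.2, NODE-RB with an $\alpha$-approximate offline oracle has $R(T)\le2\kappa^{5/2}n\sqrt T\sum_vd_v^{3/2}$.*

### 2.1. Algorithm Overview

Each node keeps a convex loss that measures how poorly a parameter vector explains its past exposures. The rate of a set is the largest value that any parameter vector assigns to it, after a charge for that vector's excess loss.

> **Algorithm 1** NODE-RB
>
> For $t=1,\dots,T$:
> 1. Form the losses $L_{v,t}$ by Eq. (2).
> 2. Obtain $S_{t,0}$ by calling the oracle on the rates $\widehat{\mathbf z}^{(t)}$ of Eq. (3).
> 3. Seed $S_{t,0}$ and record every exposure and its outcome.

### 2.2. Losses from Node-Level Feedback

The feedback reveals all exposures and their outcomes. We record an exposure of $v$ to $S$ as $(x,y)$, where $x=\mathbf 1_S$, and $y$ is $1$ for success and $0$ for failure. Let $\mathcal D_{v,t}$ be the records of $v$ in round $t$. We use the pseudo-likelihood of Zhang et al. (2022), regularized and constrained as in ADG:

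$$L_{v,t}(\theta)=\frac{\lambda_v}2\|\theta\|_2^2+\sum_{r<t}\ \sum_{(x,y)\in\mathcal D_{v,r}}\Big(e^{-x^\top\theta}+(1-y)\,x^\top\theta\Big). \tag{2}$$

The parameter set is $\Theta_v=\{\theta\in\mathbb R_{\ge0}^{d_v}:\|\theta\|_1\le B\}$, which contains $\theta_v^*$ by Assumption 1.2. NODE-RB takes $\lambda_v=d_v$.

### 2.3. Reward-Biased Set-Level Rates

With $\eta_v=\sqrt{\kappa d_vT}$, define

$$\widehat z^{(t)}_{S,v}=\max_{\theta\in\Theta_v}\Big\{\mathbf 1_S^\top\theta-\frac{L_{v,t}(\theta)-\min_{\Theta_v}L_{v,t}}{\eta_v}\Big\}. \tag{3}$$

Substituting the minimizer of $L_{v,t}$ shows that these rates are nonnegative. Each can be evaluated on demand by convex programming in dimension $d_v$. Polynomial precision suffices: by Lemma 3.4(a) below, rounding the rates up by at most $1/(mT)$ changes every spread by at most $n/T$, and so adds at most $2n$ to the regret bound.

## 3. Regret Analysis

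We first study a single node $v$ and drop it from the notation. Write $\|x\|_A^2=x^\top Ax$, and let $q(x)=e^{-x^\top\theta^*}$ be the probability that an exposure $x$ fails. The gradient and Hessian of $L_t$ at $\theta^*$ are

$$g_t=\lambda\theta^*+\sum\big(1-y-q(x)\big)x,\qquad H_t=\lambda I+\sum q(x)\,xx^\top, \tag{4}$$

where the sums run over the records from rounds before $t$.

Define the *ideal rates* $\overline z^{(t)}_S$ by replacing $\min_\Theta L_t$ with $L_t(\theta^*)$ in (3). They dominate both the learner's rates and the true rates.

**Lemma 3.1** (Rate Lemma). *Let $\rho_t=\frac{\kappa}{4\eta}\|g_t\|^2_{H_t^{-1}}$. For every history and every $S$,*
$$0\le\overline z^{(t)}_S-\widehat z^{(t)}_S\le\rho_t,\qquad 0\le\overline z^{(t)}_S-z^*_S\le2\rho_t+\frac{\kappa\eta}2\|\mathbf 1_S\|^2_{H_t^{-1}}.$$

*Proof.* Every real $s$ satisfies $e^{-s}-1+s\ge s^2/(2+|s|)$. For $s\le0$, the left side is at least $s^2/2$. For $s\ge0$, the claim is equivalent to $(2+s)e^{-s}+s-2\ge0$, and this function vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$.

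Let $\theta=\theta^*+\Delta\in\Theta$. Every record has $|x^\top\Delta|\le B\le\kappa-2$, so
$$L_t(\theta)-L_t(\theta^*)-g_t^\top\Delta=\frac\lambda2\|\Delta\|_2^2+\sum q(x)\big(e^{-x^\top\Delta}-1+x^\top\Delta\big)\ge\frac{\|\Delta\|_{H_t}^2}{\kappa}.$$

For $a\in\mathbb R^d$, put $F(a)=\max_{\theta\in\Theta}\{a^\top\theta-(L_t(\theta)-L_t(\theta^*))/\eta\}$. Then
$$0\le F(a)-a^\top\theta^*\le\frac1\eta\max_{\Delta\in\mathbb R^d}\Big\{(\eta a-g_t)^\top\Delta-\frac{\|\Delta\|^2_{H_t}}\kappa\Big\}=\frac\kappa{4\eta}\|\eta a-g_t\|^2_{H_t^{-1}},$$
where the lower bound comes from taking $\theta=\theta^*$.

Since $\overline z_S^{(t)}-\widehat z_S^{(t)}=F(0)$, the case $a=0$ is the first claim. Since $\overline z^{(t)}_S=F(\mathbf 1_S)$, the case $a=\mathbf 1_S$ gives the second, using $\|b-c\|^2\le2\|b\|^2+2\|c\|^2$. ∎

Both error terms are controlled by one determinant. We use the standard elliptical potential argument, in its form for matrix increments (see, e.g., Ruan et al., 2021).

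**Lemma 3.2.** *Let $\lambda I=A_1\preceq\dots\preceq A_{T+1}$ be symmetric $d\times d$ matrices with $\lambda\ge1$ and $\operatorname{tr}(A_{t+1}-A_t)\le d$. Then*
$$\sum_{t=1}^T\min\big\{1,\operatorname{tr}\big(A_t^{-1}(A_{t+1}-A_t)\big)\big\}\le2\log\det(A_{T+1}/\lambda)\le2d\kappa.$$

*Proof.* The matrix $C=A_t^{-1/2}(A_{t+1}-A_t)A_t^{-1/2}$ is positive semidefinite, so $\det A_{t+1}/\det A_t=\det(I+C)\ge1+\operatorname{tr}C$. Apply $\min\{1,w\}\le2\log(1+w)$ with $w=\operatorname{tr}C$ and telescope. The last inequality is AM–GM, since the eigenvalues of $A_{T+1}/\lambda$ have mean at most $1+T\le e^\kappa$. ∎

**Lemma 3.3** (Moment Lemma). *Let $W_t=\sum_{(x,y)\in\mathcal D_t}(1-y)\|x\|^2_{H_t^{-1}}$. Then*
$$\sum_{t=1}^T\mathbb E\,W_t\le2d\kappa,\qquad\text{and}\qquad \mathbb E\,\|g_t\|^2_{H_t^{-1}}\le d\kappa^2\ \text{ for all }t\le T.$$

*Proof.* Reveal the cascades one diffusion step at a time. An exposure $x$ is determined before its outcome $y$, and given the past, $1-y$ is Bernoulli with mean $q(x)$. Hence $\mathbb E\,W_t=\mathbb E\,w_t$, where
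$$w_t=\sum_{(x,y)\in\mathcal D_t}q(x)\|x\|^2_{H_t^{-1}}=\operatorname{tr}\big(H_t^{-1}(H_{t+1}-H_t)\big).$$
By (1), $\operatorname{tr}(H_{t+1}-H_t)\le d$. Since $H_t\succeq dI$, this also gives $w_t\le1$. Lemma 3.2 now yields the first claim.

For the second, update the sums in (4) after each exposure. An exposure in round $r$ changes $(g,H)$ to $g'=g+(1-y-q)x$ and $H'=H+qxx^\top$, where $q=q(x)$. The matrix $H'$ does not depend on $y$, so the cross term has mean zero. Using $H'\succeq H\succeq H_r$,
$$\mathbb E\big[\|g'\|^2_{H'^{-1}}\,\big|\,\text{past}\big]=\|g\|^2_{H'^{-1}}+q(1-q)\|x\|^2_{H'^{-1}}\le\|g\|^2_{H^{-1}}+q\|x\|^2_{H_r^{-1}}.$$
Steps without an exposure change nothing. Summing over the steps before round $t$, and starting from $\|g_1\|^2_{H_1^{-1}}=d\|\theta^*\|_2^2\le dB^2$, we get
$$\mathbb E\,\|g_t\|^2_{H_t^{-1}}\le dB^2+\sum_{r<t}\mathbb E\,w_r\le d\big((\kappa-2)^2+2\kappa\big)\le d\kappa^2.\qquad∎$$

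The last lemma converts errors in rates into errors in spread. We prove it in Section 3.1.

**Lemma 3.4** (Stability Lemma). *Let $\mathbf z\le\mathbf z'$ coordinate-wise, and let $S_0$ be any seed set.*

*(a) Let $\mathcal F_v$ be the family of sets to which $v$ is exposed without success in a $\mathbf z$-cascade from $S_0$. Then*
$$|f(S_0,\mathbf z')-f(S_0,\mathbf z)|\le n\sum_v\mathbb E\min\Big\{1,\sum_{S\in\mathcal F_v}(z'_{S,v}-z_{S,v})\Big\}.$$

*(b) If $\mathbf z=\mathbf z^*$, then $f(S_0,\mathbf z')\ge f(S_0,\mathbf z^*)$.*

*Proof of Theorem 2.1.* We restore the node subscripts and set $\varepsilon_t=n\sum_vd_v\rho_{v,t}$.

**Step 1: Pass to the ideal rates.** By Lemma 3.1, Lemma 3.4(a) and (1), the spreads of any seed set under $\widehat{\mathbf z}^{(t)}$ and $\overline{\mathbf z}^{(t)}$ differ by at most $\varepsilon_t$. Since $\overline{\mathbf z}^{(t)}\ge\mathbf z^*$, Lemma 3.4(b) and the oracle guarantee give
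$$\begin{aligned}\alpha f(S_0^{\rm opt},\mathbf z^*)&\le\alpha f(S_0^{\rm opt},\overline{\mathbf z}^{(t)})\le\alpha f(S_0^{\rm opt},\widehat{\mathbf z}^{(t)})+\varepsilon_t\\&\le f(S_{t,0},\widehat{\mathbf z}^{(t)})+\varepsilon_t\le f(S_{t,0},\overline{\mathbf z}^{(t)})+2\varepsilon_t.\end{aligned}$$

**Step 2: Pass to the true rates.** Let $\mathbb E_t$ condition on the earlier rounds and on $S_{t,0}$. Under this conditioning, round $t$ is a $\mathbf z^*$-cascade from $S_{t,0}$. Lemma 3.4(a), the second bound of Lemma 3.1 and (1) therefore give
$$f(S_{t,0},\overline{\mathbf z}^{(t)})\le f(S_{t,0},\mathbf z^*)+2\varepsilon_t+\frac{n\kappa}2\sum_v\eta_v\,\mathbb E_tW_{v,t}.$$

**Step 3: Sum over rounds.** By Lemma 3.3, $4\,\mathbb E\,\varepsilon_t\le n\sum_v\kappa^3d_v^2/\eta_v$ and $\sum_t\mathbb E\,W_{v,t}\le2d_v\kappa$. Combining these with Steps 1 and 2,
$$R(T)\le n\sum_v\Big(\frac{\kappa^3d_v^2\,T}{\eta_v}+\kappa^2d_v\eta_v\Big)=2\kappa^{5/2}n\sqrt T\sum_vd_v^{3/2}.\qquad∎$$

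### 3.1. Proof of the Stability Lemma

(a) Give each pair $(S,v)$ two coins, all independent. The *ordinary* coin fails with probability $e^{-z_{S,v}}$, and the *extra* coin fails with probability $e^{-(z'_{S,v}-z_{S,v})}$. Run two cascades from $S_0$. In the first, an exposure succeeds if its ordinary coin does. In the second, it succeeds if either coin does. By (1), neither cascade consults a coin twice, so they are a $\mathbf z$-cascade and a $\mathbf z'$-cascade.

By induction on the step, the two cascades coincide unless the extra coin of some failed exposure of the first succeeds. The first cascade is independent of the extra coins, and each extra coin succeeds with probability at most $z'_{S,v}-z_{S,v}$. Given the first cascade, the two therefore differ with probability at most $\sum_v\min\{1,\sum_{S\in\mathcal F_v}(z'_{S,v}-z_{S,v})\}$. Their sizes differ by at most $n$, which proves (a).

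(b) Now generate the ordinary coins from edges. Declare each edge $(u,v)$ *live* independently with probability $p_{uv}$, and let the ordinary coin of $(S,v)$ succeed if some edge from $S$ to $v$ is live. By (1), neither cascade examines an edge twice, so both keep their distributions.

The first cascade activates only nodes reachable from $S_0$ along live edges. The final set of the second contains $S_0$, and no live edge leaves it. It therefore contains the final set of the first. ∎

## 4. The Regret of NODE-GLB

The proof of Theorem 1.3 is complete. We now derive the guarantee for ADG's own algorithm. Its rates are confidence bounds, so here we add a tail estimate, proved by the method of mixtures (see Abbasi-Yadkori et al., 2011).

NODE-GLB computes the minimizer $\widehat\theta_{v,t}$ of (2) over $\Theta_v$, and the matrix $M_{v,t}=\lambda_vI+\sum xx^\top$, summed over the records of $v$ before round $t$. It then calls the oracle on the rates
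$$\widetilde z^{(t)}_{S,v}=\mathbf 1_S^\top\widehat\theta_{v,t}+\beta_v\|\mathbf 1_S\|_{M_{v,t}^{-1}}.$$

**Theorem 4.1.** *Under Assumption 1.2, NODE-GLB with $\lambda_v=1$ and $\beta_v=3\kappa\sqrt{d_v}/\gamma$ has*
$$R(T)=O\Big(\gamma^{-1}n\sqrt T\,(\log T)^{3/2}\sum_vd_v^{3/2}\Big).$$

*Proof.* **Step 1: Confidence.** Fix $v$ and let $\Delta=\widehat\theta_t-\theta^*$. On $\Theta$ we have $\nabla^2L_t\succeq\gamma M_t$, so
$$0\ge L_t(\widehat\theta_t)-L_t(\theta^*)\ge g_t^\top\Delta+\tfrac\gamma2\|\Delta\|^2_{M_t}.$$
By Cauchy–Schwarz, $\|\Delta\|_{M_t}\le\frac2\gamma\|g_t\|_{M_t^{-1}}$.

Each coefficient $\xi=1-y-q(x)$ in (4) lies in $[-1,1]$ and has conditional mean zero. Thus $\mathbb E[e^{s\xi}\mid\text{past}]\le\cosh s\le e^{s^2/2}$. Applying this to one exposure at a time gives, for each $a\in\mathbb R^d$,
$$\mathbb E\exp\big(a^\top g_t-\tfrac12\|a\|^2_{M_t}\big)\le\exp\big(a^\top\theta^*-\tfrac12\|a\|_2^2\big).$$
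Integrating over $a$ yields $\mathbb E\big[(\det M_t)^{-1/2}\exp(\frac12\|g_t\|^2_{M_t^{-1}})\big]\le e^{B^2/2}$.

By Lemma 3.2, $\log\det M_t\le d\kappa$. Since $B^2+d\kappa\le d\kappa^2$, Markov's inequality gives
$$\Pr\big[\|g_t\|^2_{M_t^{-1}}>2d\kappa^2\big]\le e^{-d\kappa^2/2}\le T^{-2}.$$
So, except with probability $n/T^2\le1/T$, we have $\|\Delta\|_{M_t}\le\beta$ at every node in round $t$. The exceptional rounds contribute at most $n$ to $R(T)$.

**Step 2: The remaining rounds.** In any other round, $0\le\widetilde z^{(t)}_{S,v}-z^*_{S,v}\le2\beta_v\|\mathbf 1_S\|_{M_{v,t}^{-1}}$ for all $S$ and $v$. Let $u_{v,t}=\sum_{(x,y)\in\mathcal D_{v,t}}\|x\|^2_{M_{v,t}^{-1}}$. Then
$$\alpha f(S_0^{\rm opt},\mathbf z^*)\le f(S_{t,0},\widetilde{\mathbf z}^{(t)})\le f(S_{t,0},\mathbf z^*)+n\sum_v\mathbb E_t\min\big\{1,2\beta_v\sqrt{d_vu_{v,t}}\big\}.$$
The first inequality uses Lemma 3.4(b) and the oracle. The second uses Lemma 3.4(a), Cauchy–Schwarz and (1).

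Since $\beta_v\ge1$, the minimum is at most $2\beta_v\sqrt{d_v\min\{1,u_{v,t}\}}$. Lemma 3.2 and Cauchy–Schwarz give $\sum_t\sqrt{\min\{1,u_{v,t}\}}\le\sqrt{2d_v\kappa T}$. Therefore
$$R(T)\le n+6\sqrt2\,\gamma^{-1}\kappa^{3/2}n\sqrt T\sum_vd_v^{3/2}.$$
If $\gamma\ge1/T$, then $\kappa=O(\log T)$ and the theorem follows. Otherwise it follows from $R(T)\le nT\le n/\gamma$. ∎

*Remark 4.2.* ADG quote monotonicity for edge probabilities but apply it to set-level probabilities. They also quote a potential lemma that updates the matrix after every observation, although their matrix is fixed within a round. Lemmas 3.4(b) and 3.2 supply the forms that the argument needs.

## 5. Conclusion

The regret bound of ADG follows from a quadratic lower bound on the loss, a second-moment computation controlled by a determinant, and a coupling. This route also makes the dependence on $1/\gamma$ polylogarithmic. It would be interesting to obtain the same bound from an oracle that accepts only edge probabilities.

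## A. Further Related Work

**Node-Level Feedback.** The logarithmic parametrization of the IC model appears in Netrapalli & Sanghavi (2012). Yang & Truong (2025) obtain $\widetilde O(\sqrt T)$ regret with a separate exploration phase and a confidence region that depends on the smallest edge probability.

**Submodular Bandits.** Pasteris et al. (2024) and Nikolaou & Terzi (2026) achieve $\sqrt T$ regret while observing only the total reward. Their benchmark is a $1-1/e$ fraction of the optimum. The theorem proved here matches the factor $\alpha$ of any given oracle, including $\alpha=1$.

**Stability Bounds.** Bounds that charge a parameter's error only when that parameter is observed appear in Wang & Chen (2017) and Zhang et al. (2022). Lemma 3.4(a) is a variant of the stability lemma of ADG, whose hybrid argument comes from Agarwal et al. (2024). Hu & Ghuge (2026) and Zhuo & Nagarajan (2026) prove stronger stability bounds for stochastic optimization with semi-bandit feedback.

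**Approximate Optimism.** For the squared loss, the reward-biased index equals the least-squares estimate plus a quadratic bonus (Hung et al., 2021), and it may fall below the true value. Related bonuses are studied in *Linear Contextual Bandits with Quasi-Optimism* (arXiv:2612.09742, 2026).
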